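\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S.\arabic{lem}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{Step #1.}}\ }

\title{\bf Kernel meets sieve without entropy:\\ a short proof of the uniform-in-bandwidth theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the asymptotic theory of Sun, Sun, Zhao and Cao for transformed hazards models with sparsely observed covariates. That theory rests on an almost sure rate for kernel-weighted empirical processes, uniform over the bandwidth and over a growing spline space. The existing proof uses bracketing entropy and Talagrand's inequality. We give a short proof that needs no inequality deeper than Doob's, assumes less, and covers more bandwidths. The same tools give the consistency, rate of convergence and limit law of the sieve estimator. For large bandwidths the limit law requires a bias term, and an example shows that the original statement fails without it.
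\end{abstract}

\noindent{\it Keywords:} Contraction principle, kernel, sieve estimation, survival analysis

\section{Introduction}

In the transformed hazards model \citep{Zeng2005}, a failure time with covariate process $Z(\cdot)$ has hazard
\begin{equation}\label{eq:model}
\lambda(t\mid Z)=H\{\alpha_0(t)+\beta_0^\top Z(t)\},
\end{equation}
where $H$ is a known increasing function, and the function $\alpha_0$ and the vector $\beta_0\in\mathbb R^p$ are unknown. An exponential $H$ gives proportional hazards and a linear $H$ gives additive hazards.

Often $Z$ is recorded at only a few visits. For proportional hazards, \citet{Cao2015} weighted each recorded value by a kernel in the time separating it from the event. \citet{Sun2025}, hereafter SSZC, treated the general model \eqref{eq:model} by maximizing a kernel-weighted log-likelihood over splines. They called the result the sieve maximum kernel-weighted log-likelihood estimator (SMKLE). Their analysis is built on their Theorem~3.1, which bounds the relevant empirical processes by $O\{(n^{1-\nu}h)^{-1/2}\}$ almost surely, uniformly in the bandwidth $h$, when the sieve has dimension $O(n^\nu)$.

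The only earlier proof of that theorem known to us is theirs, which adapts \citet{Einmahl2005}. It combines an entropy bound for splines, two bracketing calculations, a bracketing maximal inequality, the form of Talagrand's inequality in \citet{Bousquet2003}, and a maximal inequality over blocks of sample sizes. We use none of these. The contributions of this paper are the following.

(i) We prove the uniform-in-bandwidth theorem from two short lemmas. Sort the subjects by the time elapsed since a visit. The kernel weights then decrease along the list for every $h$, so Doob's inequality controls all bandwidths at once. Contraction removes the nonlinear transformation, and what remains is the length of a vector of random signs projected onto $O(n^\nu)$ dimensions. The resulting tail bound is summable in $n$, so no blocking is needed.

(ii) We deduce strong consistency, and we obtain the rate of convergence by completing a square. The rate holds in mean square and for a wider range of bandwidths than in SSZC.

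(iii) We derive the limit law of $\hat\beta$ from one first-order inequality. With $h\asymp n^{-a}$, we recover the limit of SSZC for $a>1/3$. Their statement also allows $1/4<a\le1/3$, where a bias term is missing. We supply the term and show that it cannot be dropped.

The individual tools are known. Symmetrization \citep[Lemma~2.3.1]{Vaart1996} and contraction \citep[Theorem~4.12]{LT1991} are standard for Lipschitz losses; see \citet{Geer2008}. We prove the versions we need. Removing a kernel by partial integration goes back at least to \citet{Nadaraya1965}, the dyadic grid of bandwidths is that of \citet{Einmahl2005}, and the Gaussian linearization of a quadratic form appears in \citet{Hsu2012}. In (ii) we use the quadratic offset of \citet{Liang2015}, and in (iii) a convex perturbation in the manner of \citet{Shen1997}.

Section~\ref{sec:est} defines the estimator. Section~\ref{sec:asym} states the conditions and results, numbered as in SSZC. Section~\ref{sec:example} gives the counterexample and Section~\ref{sec:conc} concludes. The proofs follow in the supplementary material; that of Theorem~\ref{thm:main} is entirely contained in Section~\ref{supp:main}.

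\section{Estimation procedure}\label{sec:est}

\subsection{Notation}

A subject has a failure time $T$ following \eqref{eq:model} and a censoring time $C$ independent of $T$ given $Z(\cdot)$. Put $X=\min(T,C)$, $\Delta=1\{T\le C\}$ and $Y(t)=1\{X\ge t\}$. Visits occur at times $R_1<\dots<R_J$ in $[0,\tau]$, with counting process $N$. We observe $n$ independent copies of
\[
O=\{X,\Delta,(R_j,Z(R_j))_{j\le J}\},
\]
with law $\bP$ and empirical measure $\Pn$. A pair $\theta=(\beta,\alpha)$ is also regarded as the function $\theta(t,z)=\alpha(t)+\beta^\top z$. Thus $H(\theta)$ is a function of $(t,z)$, and we write $H_0=H(\theta_0)$.

\subsection{Kernel-smoothed log-likelihood and sieve estimation}

Let $K_h(u)=2h^{-1}K(u/h)1\{u\ge0\}$. For a function $f(t,z)$, define
\begin{align*}
w_{1}f(O)&=\Delta\sum_{j\le J}K_h(X-R_j)f(X,Z(R_j)),\\
w_{2}f(O)&=\sum_{j\le J}\int_0^XK_h(t-R_j)f(t,Z(R_j))\,dt,
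\end{align*}
suppressing the dependence on $h$. The kernel-smoothed log-likelihood is
\[
\tilde\ell_n(\theta)=\Pn\{w_1\log H(\theta)-w_2H(\theta)\}.
\]
Let $\mathcal S_n$ be the linear space of splines of order $l\ge2$ on $[0,\tau]$ with given simple knots. The sieve is $\Theta_n=\mathcal B\times\mathcal A_n$, where $\mathcal B\subset\mathbb R^p$ and $\mathcal A_n\subset\mathcal S_n$. The SMKLE $\hat\theta_n=(\hat\beta,\hat\alpha_n)$ is any measurable maximizer of $\tilde\ell_n$ on $\Theta_n$.

\section{Asymptotic theory}\label{sec:asym}

\subsection{Notation and regularity conditions}

We write $|\cdot|$ for the Euclidean norm and $d^2(\theta,\theta_0)=|\beta-\beta_0|^2+\int_0^\tau(\alpha-\alpha_0)^2$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, $h$ and $\theta$. Define
\begin{gather*}
\omega=\frac{H'(\theta_0)^2}{H_0},\qquad
\bar z(t)=\frac{E[Y(t)\omega(t,Z(t))Z(t)]}{E[Y(t)\omega(t,Z(t))]},\qquad
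v(t,z)=z-\bar z(t),\\
\Sigma=E\int_0^\tau Y(t)\,(\omega vv^\top)(t,Z(t))\,\mu(t)\,dt,
\end{gather*}
where $\mu$ is the visit rate in \ref{a:visits} below. The uniform-in-bandwidth theorem needs three conditions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a:kernel} $K$ is a continuous symmetric density, nonincreasing on $[0,1]$ and zero on $[1,\infty]$.
\item\label{a:data} $X\le\tau$, $J\le J_0$, $Z$ takes values in a compact set $\mathcal Z$, and $E[dN(t)\mid X]\le c_0\,dt$.
\item\label{a:sieve} $\dim\mathcal S_n=O(n^\nu)$ with $0<\nu<1$, $\mathcal B$ is compact, and $\alpha_0$ and the members of $\bigcup_n\mathcal A_n$ are uniformly bounded.
\end{enumerate}
Under these conditions, one compact interval $\mathcal I$ contains the values of $\theta_0$ and of every $\theta\in\bigcup_n\Theta_n$ on $[0,\tau]\times\mathcal Z$. The results on the estimator use further conditions.
\begin{enumerate}[label=(A\arabic*),start=4]
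\item\label{a:visits} $N$ is independent of $(T,C,Z)$, and $E\,dN(t)=\mu(t)\,dt$ with $\mu$ Lipschitz and $1/c_0\le\mu\le c_0$.
\item\label{a:cov} $E|Z(t)-Z(r)|\lesssim|t-r|$, the matrix $\int_0^\tau\mathrm{Var}\,Z(t)\,dt$ is positive definite, and $\Pr(X=\tau\mid Z)\ge1/c_0$.
\item\label{a:link} On $\mathcal I$, $H$ and $H'$ are positive and $H'''$ is bounded.
\item\label{a:approx} $\beta_0$ is interior to $\mathcal B$, and $\mathcal A_n$ is closed and contains some $\alpha_{0n}$ with $\|\alpha_{0n}-\alpha_0\|_\infty=O(n^{-\kappa\nu})$, where $\kappa>0$.
\item\label{a:dir} $\mathcal A_n$ is convex. For some $\delta>0$, each function $\alpha_0\pm\delta\bar z_k$, $k\le p$, is within $O(n^{-\kappa\nu})$ of $\mathcal A_n$ in the supremum norm.
\end{enumerate}

\begin{rem}
Conditions \ref{a:kernel}--\ref{a:sieve} follow from the hypotheses (C1)--(C5) and (C8)--(C10) of Theorem~3.1 in SSZC. Although they display the sieve as a linear space, their proofs take it inside the bounded smoothness class of their (C3). Some bound is indispensable: on the linear space, with $\varphi_\iota(x)=x$ below, the norm in Theorem~\ref{thm:main} is either zero or infinite. We keep only the bound on $\|\alpha\|_\infty$, and we do not need nested sieves.
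\end{rem}

\begin{rem}\label{rem:cond}
Conditions \ref{a:visits}--\ref{a:dir} restate the remaining conditions of SSZC, with identifiability in mean-square form and the third derivative of $H$ taken to be bounded. They also spell out three things that their proofs use beyond the printed list. These are the independence in \ref{a:visits}, the positivity in \ref{a:link} on all of $\mathcal I$, and the smoothness of $\bar z$ behind \ref{a:dir}. The last enters when they take the least favorable direction, which is $-\bar z$, from the class in (C3).

Suppose that $\alpha_0$ and $\bar z$ have Lipschitz $\kappa$th derivatives, $l\ge\kappa+1$, and the mesh is $O(n^{-\nu})$. Then \ref{a:dir} and the conditions on $\mathcal A_n$ in \ref{a:approx} hold for
\begin{equation}\label{eq:balls}
\{\alpha\in\mathcal S_n:\|\alpha\|_\infty\le M\}\quad\text{and}\quad
\{\alpha\in\mathcal S_n:\|\alpha\|_\infty+\|\alpha'\|_\infty\le M\},
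\end{equation}
provided that $\alpha_0$ satisfies the bound strictly. Indeed, a function with a Lipschitz $(\kappa-1)$th derivative is uniformly within $O(\text{mesh}^\kappa)$ of a spline of any fixed order at least $\kappa$ \citep[Chapter~XII]{deBoor2001}. Apply this to $\alpha_0'$ and $\bar z_k'$ with order $l-1$, and integrate.
\end{rem}

\subsection{The uniform-in-bandwidth convergence rate}

Let $\varphi_1$ and $\varphi_2$ be Lipschitz on $\mathcal I$, as are the increasing, thrice differentiable functions considered by SSZC. Put
\[
\mathcal W_{nh}^\iota=\{w_\iota\varphi_\iota(\theta):\theta\in\Theta_n\},\qquad
\|\Pn-\bP\|_{\mathcal W}=\sup_{w\in\mathcal W}|\Pn w-\bP w|.
\]

\begin{thm}\label{thm:main}
Assume \ref{a:kernel}--\ref{a:sieve}. There is a constant $c$ such that, for $\iota=1,2$ and every $n$,
\begin{equation}\label{eq:tail}
\Pr\Big(\sup_{n^{\nu-1}\le h\le1}\sqrt{n^{1-\nu}h}\,\|\Pn-\bP\|_{\mathcal W_{nh}^\iota}>c\Big)\le8(1+\log_2n)e^{-n^\nu}.
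\end{equation}
Hence, for every $c_1>0$, there are constants $d_\iota\le c$ such that, almost surely,
\[
\limsup_{n\to\infty}\ \sup_{c_1\log n/n^{1-\nu}\le h\le1}\sqrt{n^{1-\nu}h}\,\|\Pn-\bP\|_{\mathcal W_{nh}^\iota}=d_\iota .
\]
\end{thm}

\begin{coro}\label{cor:lln}
Assume \ref{a:kernel}--\ref{a:sieve}. If $h_n\le1$ and $n^{1-\nu}h_n\to\infty$, then $\|\Pn-\bP\|_{\mathcal W_{nh_n}^\iota}\to0$ almost surely.
\end{coro}

\begin{rem}\label{rem:zero}
The second assertion of Theorem~\ref{thm:main} is the theorem of SSZC. They write $d_\iota>0$, but prove and use only an upper bound. No positive lower bound is possible, since $d_2$ always equals zero; see the end of Section~\ref{supp:main}.
\end{rem}

\subsection{The asymptotic properties of the SMKLE}

From now on $h=h_n\to0$, and
\[
\rho_n^2=\frac{n^\nu}{nh}+n^{-2\kappa\nu}+h^2 .
\]

\begin{thm}[Consistency]\label{thm:cons}
Assume \ref{a:kernel}--\ref{a:approx}. If $n^{1-\nu}h\to\infty$, then $d(\hat\theta_n,\theta_0)\to0$ almost surely.
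\end{thm}

\begin{thm}[Rate of convergence]\label{thm:rate}
Assume \ref{a:kernel}--\ref{a:approx}, and that the members of $\bigcup_n\mathcal A_n$ have a common Lipschitz constant. Then $Ed^2(\hat\theta_n,\theta_0)=O(\rho_n^2)$. In particular, if $h\asymp n^{-a}$ with $(1-\nu)/3\le a<1-\nu$, then
\[
n^{\min\{(1-\nu-a)/2,\,\kappa\nu\}}\,d(\hat\theta_n,\theta_0)=O_p(1).
\]
\end{thm}

\begin{rem}
SSZC use the same Lipschitz property, taken from their (C3). They require $a\ge0.4(1-\nu)$, and the best rate in that range is $n^{3\kappa/(10\kappa+3)}$. The wider range admits $\nu=1/(3\kappa+1)$ and $a=\kappa\nu$, which give the faster rate $n^{\kappa/(3\kappa+1)}$.
\end{rem}

The score at $\theta_0$ in the direction $g(t,z)$, and its mean in the direction $v$, are
\[
\psi[g]=w_1\{gH'(\theta_0)/H_0\}-w_2\{gH'(\theta_0)\},\qquad B_h=\bP\psi[v].
\]

\begin{thm}[Asymptotic normality]\label{thm:norm}
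Assume \ref{a:kernel}--\ref{a:dir}. Let $h\asymp n^{-a}$ with $a>1/5$ and $(1-a)/(4\kappa)<\nu<(1-a)/2$. Then $\Sigma$ is positive definite, $B_h=O(h)$, and
\[
\sqrt{nh}\,\big(\hat\beta-\beta_0-\Sigma^{-1}B_h\big)\to_d N\Big(0,\ 4\int_0^1K^2(u)\,du\ \Sigma^{-1}\Big).
\]
If $a>1/3$, the term $\Sigma^{-1}B_h$ may be omitted.
\end{thm}

\begin{rem}
The covariance and the range of $\nu$ agree with SSZC. Their condition $a\ge0.4(1-\nu)$ then forces $a>1/4$, so Theorem~\ref{thm:norm} covers all their pairs $(a,\nu)$. They omit $B_h$ because their formula for the expected score evaluates the true hazard at time $t$ at the recorded value $Z(r)$ in place of $Z(t)$.
\end{rem}

\section{A counterexample for large bandwidths}\label{sec:example}

Take $p=1$, $C=\tau=1$, $H=\exp$, $\alpha_0=0$, $\beta_0=1$ and $\mathcal B=[-2,2]$. Let $Z(t)=e^tW$ with $W$ a fair random sign, and give each subject one independent visit, uniform on $[0,1]$. Use quadratic splines with equal knot spacing $2h$, where $h\asymp n^{-0.3}$, and either sieve in \eqref{eq:balls} with $M=1$. Thus $a=\nu=0.3$ and $\kappa=2$. The function $\bar z$ is smooth, and the hypotheses of Theorem~\ref{thm:norm} hold. So do those of its counterpart in SSZC, since $0.28\le a<0.7$ and $0.0875<\nu<0.35$.

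By the expectation formula \eqref{eq:mean} below,
\[
B_h=E\int_0^1Y(t)\int_0^tK_h(t-r)\{Z(r)-\bar z(t)\}\{e^{Z(t)}-e^{Z(r)}\}\,dr\,dt .
\]
Since $Z'=Z$, the product of the braces is $(t-r)\{Z(t)-\bar z(t)\}Z(t)e^{Z(t)}+O(h^2)$. For $t\ge h$ we have $\int_0^tK_h(t-r)(t-r)\,dr=k_1h$, where $k_1=2\int_0^1uK(u)\,du>0$. The definition of $\bar z$ now gives $B_h=k_1h\Sigma+O(h^2)$. By Theorem~\ref{thm:norm},
\[
\sqrt{nh}\,(\hat\beta-\beta_0)=k_1\sqrt{nh^3}+O_p(1),
\]
which diverges because $nh^3\asymp n^{0.1}$.

The constraint on the sieve is not the cause. Take the first sieve in \eqref{eq:balls}. Half of each knot interval lies in $[h,1]$, so the equivalence of norms on quadratic polynomials and \eqref{eq:hrate} below give
\[
\|\hat\alpha_n\|_\infty^2\lesssim h^{-1}\int_h^1\hat\alpha_n^2=O_p(n^{-0.1}).
\]
This bound and $\hat\beta\to_p1$ hold for all maximizers simultaneously. With probability tending to one, all of them are therefore interior to $\Theta_n$. Since $\tilde\ell_n$ is concave, they are then exactly the unconstrained maximizers.

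\section{Concluding remarks}\label{sec:conc}

Our proof of Theorem~\ref{thm:main} uses nothing about the splines except their dimension, so it applies to any bounded sieve inside a linear space of that size. For inference on $\beta_0$, the bandwidth should satisfy $nh^3\to0$ unless the bias is corrected. Without a correction, the rate available under these conditions is $o(n^{1/3})$, as in \citet{Cao2015}, and not the $o(n^{3/8})$ announced by SSZC. Their simulations use bandwidths between $n^{-0.5}$ and $n^{-0.4}$, where the bias is asymptotically negligible. We make no claim about the limit law when $\bar z$ is too rough for \ref{a:dir}.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

Throughout, $\eps_1,\eps_2,\dots$ are fair random signs, independent of each other and of everything else, and $q=\dim\mathcal S_n+p+1\lesssim n^\nu$. The processes below are continuous in $(h,\theta)$, so their suprema may be taken over countable sets.

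\section{The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:lln}}\label{supp:main}

\subsection{Additional notation}

We treat the two classes together, one visit at a time. If $\iota=1$, put $U=X$. If $\iota=2$, let $U$ be uniform on $[0,\tau]$ and independent of $O$. For $j\le J_0$, set
\[
D_j=U-R_j,\qquad V_j=(U,Z(R_j))
\]
when $j\le J$, $R_j\le U\le X$ and, if $\iota=1$, also $\Delta=1$. Otherwise set $D_j=\infty$ and let $V_j$ be a fixed point of $[0,\tau]\times\mathcal Z$. Then
\begin{equation}\label{eq:rep}
w_\iota f(O)=\tau^{\iota-1}\sum_{j\le J_0}E[K_h(D_j)f(V_j)\mid O],\qquad \Pr(D_j\le b)\le c_0b .
\end{equation}
The inequality follows from \ref{a:data}, because $D_j\le b$ requires a visit in $[U-b,U]$.

\subsection{Technical lemmas to prove Theorem~\ref{thm:main}}

\begin{lem}[Symmetrization and contraction]\label{lem:contr}
Let $\Psi$ be convex and nondecreasing, and let $s$ be a bounded function on a countable index set.
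\begin{enumerate}[label=(\alph*)]
\item If $F_1,\dots,F_n$ are independent, uniformly bounded processes on this set, then
\[
E\Psi\Big(\sup\Big\{s+\sum_i(F_i-EF_i)\Big\}\Big)\le E\Psi\Big(\sup\Big\{s+2\sum_i\eps_iF_i\Big\}\Big).
\]
\item If $x_i,y_i$ are bounded functions with $|y_i|\le|x_i|$ and $|y_i(t)-y_i(t')|\le|x_i(t)-x_i(t')|$ for all $t,t'$, then
\[
E\Psi\Big(\sup\Big\{s+\sum_i\eps_iy_i\Big\}\Big)\le E\Psi\Big(\sup\Big\{s+\sum_i\eps_ix_i\Big\}\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) By Jensen's inequality we may replace $EF_i$ by an independent copy $F_i'$. The difference $F_i-F_i'$ has the law of $\eps_i(F_i-F_i')$. The resulting process is the average of $s+2\sum\eps_iF_i$ and $s-2\sum\eps_iF_i'$, which have the same law. Convexity finishes the proof.

(b) Replace one $y_i$ at a time, fixing the other signs and absorbing the other terms into $s$. This reduces the claim to $n=1$. The two numbers $\sup(s\pm y_1)$ have maximum and sum
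\[
m=\sup(s+|y_1|),\qquad \sigma=\sup_{t,t'}\{s(t)+s(t')+|y_1(t)-y_1(t')|\}.
\]
Neither decreases when $x_1$ replaces $y_1$. Twice the expectation equals $\Psi(m)+\Psi(\sigma-m)$. This is nondecreasing in $m\ge\sigma/2$ by convexity, and nondecreasing in $\sigma$. Raise $m$ first and then $\sigma$.
\end{proof}

\begin{lem}\label{lem:exp}
Fix $\iota$ and $j$, write $\varphi=\varphi_\iota$, and let $(D^i,V^i)$, $i\le n$, be independent copies of $(D_j,V_j)$. Put
\[
F_i=K(D^i/h)\varphi(\theta(V^i)),\qquad
M_j(b)=\sup_{h\le b,\ \theta\in\Theta_n}\Big|\sum_{i\le n}(F_i-EF_i)\Big| .
\]
There is a constant $c_2$ such that, for all $n$, $b>0$ and $0\le\eta\le1$,
\begin{equation}\label{eq:mgf}
E\exp\{\eta M_j(b)/c_2\}\le8\cdot2^{q/2}\exp(2c_0nb\eta^2).
\end{equation}
\end{lem}

\begin{proof}
Choose an affine function $\bar\varphi$, whose slope is a Lipschitz constant of $\varphi$, and a number $A>0$ such that $|\varphi|\le\bar\varphi\le A$ on $\mathcal I$. Let $c_2=2K(0)A$. By Lemma~\ref{lem:contr}(a), with a sign added to the index, the left side of \eqref{eq:mgf} is at most
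\begin{equation}\label{eq:symm}
E\exp\Big\{\frac{\eta}{K(0)A}\sup_{h\le b,\,\theta}\Big|\sum_i\eps_iF_i\Big|\Big\}.
\end{equation}

\step1 We remove the bandwidth. Condition on the pairs $(D^i,V^i)$ and relabel them so that $D^1\le\dots\le D^n$. Let
\[
m=\#\{i:D^i\le b\},\qquad S_k=\sup_\theta\Big|\sum_{i\le k}\eps_i\varphi(\theta(V^i))\Big| .
\]
For every $h\le b$, the weights $K(D^i/h)$ lie in $[0,K(0)]$, do not increase with $i$, and vanish for $i>m$. Summation by parts gives $|\sum_i\eps_iF_i|\le K(0)\max_{0\le k\le m}S_k$. As a supremum of absolute values of martingales, $S_k$ is a submartingale, and hence so is $e^{\eta S_k/(2A)}$. By Doob's $L^2$ inequality, the conditional expectation in \eqref{eq:symm} is at most $4E_\eps e^{\eta S_m/A}$.

\step2 We remove $\varphi$ and the sieve. The vectors $(\bar\varphi(\theta(V^i)))_{i\le m}$ have length at most $A\sqrt m$ and span a subspace of $\mathbb R^m$ of dimension at most $q$. Let $\Pi$ be the orthogonal projection onto it, and let $\eps=(\eps_i)_{i\le m}$. Apply Lemma~\ref{lem:contr}(b) to $\varphi$ and to $-\varphi$, and then the Cauchy--Schwarz inequality:
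\[
E_\eps e^{\eta S_m/A}
\le2E_\eps\exp\Big\{\frac\eta A\sup_\theta\sum_{i\le m}\eps_i\bar\varphi(\theta(V^i))\Big\}
\le2E_\eps e^{\eta\sqrt m|\Pi\eps|}
\le2e^{\eta^2m}E_\eps e^{|\Pi\eps|^2/4}.
\]

\step3 We compute two moments. If $G$ is an independent standard Gaussian vector in $\mathbb R^m$, then $\cosh x\le e^{x^2/2}$ gives
\[
E_\eps e^{|\Pi\eps|^2/4}=E_GE_\eps e^{\eps^\top\Pi G/\sqrt2}\le E_Ge^{|\Pi G|^2/4}\le2^{q/2}.
\]
Finally, $m$ is binomial with mean at most $c_0nb$, so
\[
Ee^{\eta^2m}\le\exp\{c_0nb(e^{\eta^2}-1)\}\le\exp(2c_0nb\eta^2).\qedhere
\]
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}

Let $M(b)=\sup_{h\le b}nh\|\Pn-\bP\|_{\mathcal W^\iota_{nh}}$. By \eqref{eq:rep},
\[
M(b)\le2\tau^{\iota-1}\sum_{j\le J_0}E[M_j(b)\mid O_1,\dots,O_n].
\]
By Jensen's inequality, \eqref{eq:mgf} therefore holds for $M(b)$ with $c_3=2\tau^{\iota-1}J_0c_2$ in place of $c_2$. For $b\ge n^{\nu-1}$ take $\eta^2=n^{\nu-1}/b$. Since $q\lesssim n^\nu$, Markov's inequality gives, for a large constant $c_4$,
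\[
\Pr\big(M(b)>c_4\sqrt{n^{1+\nu}b}\big)\le8\cdot2^{q/2}\exp\{(2c_0-c_4/c_3)n^\nu\}\le8e^{-n^\nu}.
\]
Every $h\in[n^{\nu-1},1]$ lies in $(b/2,b]$ for one of at most $1+\log_2n$ numbers $b=2^{-k}\in[n^{\nu-1},1]$. A union bound proves \eqref{eq:tail} with $c=\sqrt2c_4$.

The right side of \eqref{eq:tail} is summable. The Borel--Cantelli lemma bounds the limit superior by $c$, and it also gives Corollary~\ref{cor:lln}. The functions in $\mathcal W^\iota_{nh}$ are $O(1/h)$, so one subject contributes $O\{(n^{1+\nu}h)^{-1/2}\}=O(n^{-\nu})$ to the normalized supremum. The limit superior is thus a tail variable, and it is constant by Kolmogorov's zero--one law. \qed

\medskip
To verify Remark~\ref{rem:zero}, let $\iota=2$, use the same $U$ for all subjects, and condition on $U=t$. The bound $\Pr(D_j\le b)\le c_0b$ persists, and $\alpha$ now enters Step~2 only through the number $\alpha(t)$. Hence \eqref{eq:mgf} holds with $q=p+1$. Then \eqref{eq:tail} holds with $\nu/2$ in place of $\nu$, which gives $d_2=0$.

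\section{The proofs of Theorems~\ref{thm:cons}--\ref{thm:norm}}

\subsection{Additional notation and technical lemmas}

Now $\varphi_1=\log H$, $\varphi_2=H$, and $h$ is small. Put $Y_1(t)=Y(t)H_0(t,Z(t))$ and $Y_2(t)=Y(t)$. Given $Z$, the subdensity of $X$ on $\{\Delta=1\}$ is $E[Y_1(t)\mid Z]$. Hence \ref{a:visits} gives
\begin{equation}\label{eq:mean}
\bP w_\iota f=E\int_0^\tau Y_\iota(t)\int_0^tK_h(t-r)f(t,Z(r))\mu(r)\,dr\,dt .
\end{equation}
Replacing $Z(r)$ by $Z(t)$ defines
\[
Q_\iota f=E\int_0^\tau Y_\iota(t)f(t,Z(t))\mu_h(t)\,dt,\qquad \mu_h(t)=\int_0^tK_h(t-r)\mu(r)\,dr .
\]
Note that $Q_1f=Q_2(H_0f)$. Also $0<\mu_h\le c_0$ on $(0,\tau]$, $\mu_h\ge1/c_0$ on $[h,\tau]$, and $\int_0^\tau|\mu_h-\mu|\lesssim h$. For a pair $u=(\beta_u,\alpha_u)$ and for $\theta\in\Theta_n\cup\{\theta_0\}$, put
\[
\|u\|_h^2=\int_0^\tau\{\alpha_u(t)^2+|\beta_u|^2\}\mu_h(t)\,dt,\qquad
\ell_h(\theta)=Q_1\varphi_1(\theta)-Q_2\varphi_2(\theta).
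\]

\begin{lem}\label{lem:det}
\begin{enumerate}[label=(\alph*)]
\item If $|f(t,z)-f(t,z')|\le L(t)|z-z'|$, then $|\bP w_\iota f-Q_\iota f|\lesssim h\int_0^\tau L\mu_h$.
\item $Q_2u^2\asymp\|u\|_h^2$ and $\ell_h(\theta_0)-\ell_h(\theta)\asymp\|\theta-\theta_0\|_h^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{eq:mean}, since $Y_\iota$ is bounded and $E|Z(t)-Z(r)|\lesssim h$ on the support of the kernel.

For (b), the bound $Q_2u^2\lesssim\|u\|_h^2$ holds because $Z$ is bounded. By \ref{a:cov},
\[
Q_2u^2\gtrsim\int_0^\tau E[u(t,Z(t))^2]\mu_h(t)\,dt\gtrsim\int_h^\tau\mathrm{Var}\{\beta_u^\top Z(t)\}\,dt\gtrsim|\beta_u|^2 .
\]
Together with $\alpha_u(t)^2\lesssim E[u(t,Z(t))^2]+|\beta_u|^2$, this gives the reverse bound. Finally, $y=H(\theta)/H_0$ stays in a compact subset of $(0,\infty)$, so by \ref{a:link},
\[
\ell_h(\theta_0)-\ell_h(\theta)=Q_2\{H_0(y-1-\log y)\}\asymp Q_2(y-1)^2\asymp Q_2(\theta-\theta_0)^2.\qedhere
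\]
\end{proof}

\begin{lem}\label{lem:local}
Let $\Phi(t,z,x)$, which may depend on $n$, be bounded on $[0,\tau]\times\mathcal Z\times\mathcal I$. Suppose that $\partial_x\Phi$ is bounded and Lipschitz in $(z,x)$, uniformly in $t$ and $n$. Put
\[
f_\theta(t,z)=\Phi(t,z,\theta(t,z))-\Phi(t,z,\theta_0(t,z)).
\]
For each fixed $\gamma>0$ there are random variables $\zeta_n\ge0$ with $E\zeta_n\lesssim\rho_n^2$ such that
\[
|\Pn w_\iota f_\theta-Q_\iota f_\theta|\le\gamma\|\theta-\theta_0\|_h^2+\zeta_n\qquad\text{for all }\theta\in\Theta_n .
\]
\end{lem}

\begin{proof}
Write $u=\theta-\theta_0$, so that $f_\theta=u\int_0^1\partial_x\Phi(t,z,\theta_0+su)\,ds$. The integral is bounded and Lipschitz in $z$. Lemma~\ref{lem:det}(a) therefore applies with $L(t)\lesssim|\alpha_u(t)|+|\beta_u|$, and
\[
|\bP w_\iota f_\theta-Q_\iota f_\theta|\le O(h)\|u\|_h\le\tfrac12\gamma\|u\|_h^2+O(h^2).
\]

For the random part, fix $j$, a sign and $\gamma'>0$, and let $F_i=\pm n^{-1}K_h(D^i)f_\theta(V^i)$. All the pairs $u$ lie in a linear space $\mathcal L$ of dimension at most $q$. Let $(e_k)$ be a $\|\cdot\|_h$-orthonormal basis of $\mathcal L$, and let $A\ge|\partial_x\Phi|$. Both parts of Lemma~\ref{lem:contr}, with $\Psi(x)=x$ and $s=-\gamma'\|u\|_h^2$, give
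\begin{align*}
E\sup_{\Theta_n\cup\{\theta_0\}}\Big\{\sum_i(F_i-EF_i)-\gamma'\|u\|_h^2\Big\}
&\le E\sup_{u\in\mathcal L}\Big\{\frac{2A}n\sum_i\eps_iK_h(D^i)u(V^i)-\gamma'\|u\|_h^2\Big\}\\
&=\frac{A^2}{\gamma'n}\sum_kE[K_h(D_j)^2e_k(V_j)^2]\lesssim\frac q{nh}.
\end{align*}
The equality comes from completing the square. The last bound uses $K_h\lesssim1/h$, \eqref{eq:rep}, and $\bP w_\iota(e_k^2)\lesssim\|e_k\|_h^2=1$, which follows from \eqref{eq:mean}. The supremum on the left is nonnegative because $\theta_0$ is included. Take $\gamma'=\gamma/(2J_0\tau^{\iota-1})$, add these suprema over $j$ and the two signs, and condition on the data as in \eqref{eq:rep}.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:cons}}

Corollary~\ref{cor:lln} and Lemma~\ref{lem:det}(a) give $\sup_{\Theta_n}|\tilde\ell_n-\ell_h|\to0$ almost surely. Let $\theta_{0n}=(\beta_0,\alpha_{0n})$. Since $\tilde\ell_n(\hat\theta_n)\ge\tilde\ell_n(\theta_{0n})$, Lemma~\ref{lem:det}(b) yields
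\[
\|\hat\theta_n-\theta_0\|_h^2\lesssim\|\theta_{0n}-\theta_0\|_h^2+\sup_{\Theta_n}|\tilde\ell_n-\ell_h|\to0 .
\]
The sieve is bounded and $\mu_h\ge1/c_0$ on $[h,\tau]$, so $d^2(\hat\theta_n,\theta_0)\lesssim\|\hat\theta_n-\theta_0\|_h^2+h\to0$. \qed

\subsection{The proof of Theorem~\ref{thm:rate}}

Write $\hat u=\hat\theta_n-\theta_0$, and choose $\gamma>0$ with $\ell_h(\theta_0)-\ell_h(\theta)\ge3\gamma\|\theta-\theta_0\|_h^2$. Apply Lemma~\ref{lem:local} to $\Phi=\varphi_\iota(x)$ for $\iota=1,2$, and let $\zeta_n$ be the sum of the two remainders. Then
\[
0\le\tilde\ell_n(\hat\theta_n)-\tilde\ell_n(\theta_{0n})\le-\gamma\|\hat u\|_h^2+O(n^{-2\kappa\nu})+2\zeta_n .
\]
This holds for all maximizers at once, and so far we have used only \ref{a:kernel}--\ref{a:approx}. Hence
\begin{equation}\label{eq:hrate}
E\|\hat u\|_h^2\lesssim\rho_n^2 .
\end{equation}
If the sieves have a common Lipschitz constant, then so do $\alpha_0=\lim\alpha_{0n}$ and $\alpha_{\hat u}$. Consequently $\int_0^h\alpha_{\hat u}^2\lesssim\int_h^{2h}\alpha_{\hat u}^2+h^3$, and $d^2(\hat\theta_n,\theta_0)\lesssim\|\hat u\|_h^2+h^3$. This proves the first assertion. The second follows because $a\ge(1-\nu)/3$ implies $h^2\lesssim n^\nu/(nh)$. \qed

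\subsection{The proof of Theorem~\ref{thm:norm}}

The restrictions on $a$ and $\nu$ say exactly that $\sqrt{nh}\,\rho_n^2\to0$. We expand $\hat\beta$ with error $O_p(\rho_n^2)$ and then apply the central limit theorem.

\step1 We bound the moments of the score. Let $g$ be nonrandom, and let $L$ bound both $|g|$ and its Lipschitz constant in $z$. Since $Q_1\{gH'(\theta_0)/H_0\}=Q_2\{gH'(\theta_0)\}$, Lemma~\ref{lem:det}(a) bounds the mean of $\psi[g]$. Also $|\psi[g]|\lesssim L/h$ and $\bP|\psi[g]|\lesssim L$. Thus
\begin{equation}\label{eq:score}
|\bP\psi[g]|\lesssim Lh,\qquad \bP\psi[g]^2\lesssim L^2/h .
\end{equation}
In particular, $B_h=O(h)$.

\step2 We derive the expansion. By convexity we may decrease $\delta$ in \ref{a:dir} until $\mathcal B$ contains the closed ball of radius $\delta$ about $\beta_0$. Fix $k\le p$ and a sign. By \ref{a:dir} there is a nonrandom
\[
\xi=\theta_0\pm\delta v_k+r_n\in\Theta_n,
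\]
where $r_n$ depends on $t$ alone and $\|r_n\|_\infty\lesssim\rho_n$. By \eqref{eq:hrate}, $|\hat\beta-\beta_0|\le\delta$ with probability tending to one. On that event the segment from $\hat\theta_n$ to $\xi$ lies in $\Theta_n$, so the derivative of $\tilde\ell_n$ along it at $\hat\theta_n$ is nonpositive. Apply Lemma~\ref{lem:local} with $\Phi=\varphi_\iota'(x)\{\xi(t,z)-x\}$ and $\gamma=1$, together with \eqref{eq:hrate}:
\begin{align*}
0&\ge\Pn\big[w_1\{\varphi_1'(\hat\theta_n)(\xi-\hat\theta_n)\}-w_2\{\varphi_2'(\hat\theta_n)(\xi-\hat\theta_n)\}\big]\\
&=\Pn\psi[\xi-\theta_0]+Q_2\big[(\xi-\hat\theta_n)\varphi_1'(\hat\theta_n)\{H_0-H(\hat\theta_n)\}\big]+O_p(\rho_n^2).
\end{align*}
By \eqref{eq:score}, $\Pn\psi[r_n]=O_p(\rho_nh+\rho_n/\sqrt{nh})=O_p(\rho_n^2)$. By Taylor's formula, the argument of $Q_2$ equals $\mp\delta\omega v_k\hat u+O(\hat u^2+r_n^2)$ pointwise. Hence
\[
\pm\delta\{\Pn\psi[v_k]-Q_2(\omega v_k\hat u)\}\le O_p(\rho_n^2)
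\]
for both signs and every $k$.

By the definition of $\bar z$, $Q_2(\omega vg)=0$ whenever $g$ depends on $t$ alone, and $\hat u-v^\top(\hat\beta-\beta_0)$ is such a function. With $\Sigma_h=Q_2(\omega vv^\top)$, we obtain
\begin{equation}\label{eq:expansion}
\Sigma_h(\hat\beta-\beta_0)=B_h+(\Pn-\bP)\psi[v]+O_p(\rho_n^2).
\end{equation}
Here $\Sigma_h=\Sigma+O(h)$. By Lemma~\ref{lem:det}(b), $x^\top\Sigma_hx\gtrsim|x|^2$, so $\Sigma$ is positive definite.

\step3 We find the limit of the linear term. Put $f=vH'(\theta_0)/H_0$. Since $\int K_h=1$, the variable $w_2(H_0f)$ is bounded uniformly in $h$, and $\bP|w_1f|\lesssim1$. Therefore
\[
h\,\mathrm{Var}\,\psi[v]=h\bP\{(w_1f)(w_1f)^\top\}+O(h).
\]
Expand the product over pairs of visits. Given the visits, $X$ has a bounded subdensity on $\{\Delta=1\}$. A pair $j\ne j'$ thus contributes at most a constant times
\[
\Pr(j,j'\le J,\ |R_j-R_{j'}|\le h),
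\]
which tends to zero because the visit times are distinct. For $j=j'$, note that $hK_h^2=k_2\tilde K_h$, where $k_2=4\int_0^1K^2$ and $\tilde K=K^2/\int_{-1}^1K^2$ satisfies \ref{a:kernel}. Since $H_0ff^\top=\omega vv^\top$, Lemma~\ref{lem:det}(a) for $\tilde K$ shows that these terms sum to $k_2\Sigma+O(h)$.

The summands of $\sqrt{nh}\,(\Pn-\bP)\psi[v]$ are uniformly $O\{(nh)^{-1/2}\}=o(1)$. By the Lindeberg--Feller theorem, their sum converges in law to $N(0,k_2\Sigma)$. Substitute this into \eqref{eq:expansion}. Since $(\Sigma_h^{-1}-\Sigma^{-1})B_h=O(h^2)=O(\rho_n^2)$, the stated limit follows. If $a>1/3$, then $\sqrt{nh}\,B_h\to0$. \qed

\end{document}
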